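# On the Convergence of an Inexact ALM Method for Feature Selection with Nonnegative Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Sun and Zhang (arXiv:2403.16966) model unsupervised feature selection as a regularized problem with nonnegative orthogonal constraints and solve it by an inexact augmented Lagrangian multiplier (ALM) method. Their main theorem states that limit points exist and that all of them are Karush–Kuhn–Tucker (KKT) points. This statement cannot be proved at full strength, because it is false: we give a three-sample instance of the model that has no KKT point at all. We then give a short elementary proof of a corrected theorem. The iterates are always bounded. A limit point is a KKT point if one multiplier stays bounded, which the original proof implicitly assumes. Without that assumption, every feasible limit point satisfies the KKT system outside the zero rows of its cluster indicator matrix. A simple restart rule makes all limit points feasible. Examples show that neither infeasible limits nor zero rows can be ignored.

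**Keywords:** unsupervised feature selection, nonnegative orthogonal constraint, augmented Lagrangian method, KKT point, weak stationarity

## 1. Introduction

Unsupervised feature selection looks for a few informative coordinates in unlabeled, high-dimensional data. One approach learns pseudo labels by nonnegative spectral clustering and fits them by row-sparse regression (Li et al., 2012). Li, Sun and Zhang (2024), hereafter LSZ, propose a nonsmooth model of this type. They solve it by the safeguarded ALM method of Andreani et al. (2008), with proximal alternating minimization (PAM) for the subproblems (Attouch et al., 2013). Their main result is the following.

> **Claim** (LSZ, Theorem 7). For all admissible parameters, the sequence produced by Algorithm 1 below has a limit point, and each of its limit points is a KKT point of problem (3) below.

All references to LSZ are to the arXiv text of March 2024. A journal version appeared in 2026; we have not been able to compare its theorem with this one.

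Chen et al. (2016) had combined ALM and PAM for orthogonal constraints without a sign condition. General theorems on safeguarded ALM give less than the Claim. De Marchi et al. (2023) obtain stationarity at feasible limit points under a regularity condition. Kanzow and Krüger (2026) obtain it from bounded multipliers, and they bound the multipliers under a constraint qualification and a locally Lipschitz objective. For complementarity constraints, Izmailov et al. (2012) obtain a weaker form of stationarity when the multipliers are unbounded. For smooth objectives with nonnegative orthogonal constraints, Jiang et al. (2023) introduce weak stationarity, prove it for the limit points of a different penalty method, and show that it gives KKT points when there are no zero rows. Zero rows also matter in the error bounds of Qian et al. (2024).

The proof of the Claim has a gap. In proving their Theorem 10, LSZ use the fact that a convex function has bounded subgradients on bounded sets. This holds for finite-valued functions, but their function contains the indicator of a box, whose normal cones are unbounded.

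Our contributions are as follows.

- We show that the gap cannot be closed. The model can have no KKT point (Proposition 8), so the Claim fails however the method is initialized and however accurately the subproblems are solved. The method can also have only infeasible limit points (Proposition 9).
- We prove a corrected statement, Theorem 4. Its part (i) is the Claim with the unjustified bound turned into a hypothesis. The proof simply adds up the block optimality conditions. It needs no vectorization, Jacobian rank computation or Kurdyka–Łojasiewicz theory.
- Parts (ii) and (iii) assume no bound on the multipliers. They need one further estimate, obtained from a single tangent direction, and no constraint qualification.

Section 2 fixes notation. Sections 3 and 4 recall the model and the method. Section 5 proves the convergence theorem, Section 6 gives the counterexamples, and Section 7 concludes.

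## 2. Preliminaries

For a matrix $A$, let $A_i$ be its $i$-th row, $\|A\|$ its Frobenius norm, $\|A\|_\infty$ its largest absolute entry, and $\|A\|_{2,1}=\sum_i\|A_i\|$. Inequalities are entrywise. We write $A_\pm=\max(\pm A,0)$, so that $A=A_+-A_-$. The all-ones matrix is $\mathbf E$. For $1\le c\le n$, put

$$\mathbb S_1=\{Z\in\mathbb R^{n\times c}: Z^\top Z=I\},\qquad \mathbb S_2=\{F\in\mathbb R^{n\times c}:0\le F\le \mathbf E\}.$$

We write $\delta_S$ for the indicator function of $S$, $\Pi_S$ for the projection onto $S$, and $\partial$ for the limiting subdifferential. We use the following standard rules (Rockafellar and Wets, 2009, 6.8, 8.8(c) and 10.5).

**Remark 1.** Adding a $C^1$ function shifts the subdifferential by its gradient. The subdifferential of a block-separable sum is the product of the block subdifferentials. Moreover:

- $\xi\in\partial\|A\|_{2,1}$ means that $\|\xi_i\|\le1$ for all $i$, with $\xi_i=A_i/\|A_i\|$ whenever $A_i\ne0$.
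- For $F\in\mathbb S_2$, $N\in\partial\delta_{\mathbb S_2}(F)$ means that $N_{ij}\le0$ where $F_{ij}=0$, $N_{ij}\ge0$ where $F_{ij}=1$, and $N_{ij}=0$ elsewhere. In this case $\Pi_{\mathbb S_2}(F+tN)=F$ for all $t\ge0$.
- For $Z\in\mathbb S_1$, $\partial\delta_{\mathbb S_1}(Z)=\{ZM:M=M^\top\}$.

These three relations are preserved under limits.

Nonnegative orthogonal vectors have disjoint supports. Hence a nonnegative matrix in $\mathbb S_1$ has at most one positive entry in each row.

## 3. The Unsupervised Feature Selection Model

Let $X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$ be the data. Set $S_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/2\sigma^2)$ if $i\neq j$ are adjacent in the nearest-neighbor graph, and $S_{ij}=0$ otherwise. Let $D$ be the diagonal matrix of row sums of $S$. The normalized Laplacian $L=D^{-1/2}(D-S)D^{-1/2}$ is positive semidefinite. Given $\alpha,\beta,\gamma>0$, the model of LSZ is

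$$\min_{W,Y}\ \operatorname{Tr}(Y^\top LY)+\alpha\|Y-X^\top W\|_{2,1}+\beta\|W\|_{2,1}+\gamma\|W\|^2\quad\text{s.t.}\quad Y^\top Y=I,\ Y\ge0. \tag{1}$$

Introduce $T=(W,U,V,Y,F,Z)$, where $Z$ is the variable that LSZ call $\widehat Y$, and define

$$\begin{aligned}\Phi(T)&=\operatorname{Tr}(Y^\top LY)+\alpha\|U\|_{2,1}+\beta\|V\|_{2,1}+\gamma\|W\|^2+\delta_{\mathbb S_1}(Z)+\delta_{\mathbb S_2}(F),\\ R(T)&=(R_1,R_2,R_3,R_4)=(Y-X^\top W-U,\ V-W,\ Y-F,\ Z-Y).\end{aligned} \tag{2}$$

Then $\Phi\ge0$, and (1) is equivalent to

$$\min_T\ \Phi(T)\quad\text{s.t.}\quad R(T)=0. \tag{3}$$

We call $T$ *feasible* if $\Phi(T)<\infty$ and $R(T)=0$.

Let $\lambda=(\lambda_1,\dots,\lambda_4)$. By Remark 1, the subgradients $\Theta$ of $\Phi+\langle\lambda,R\rangle$ at $T$ are given by

$$\begin{aligned}\Theta_1&=2\gamma W-X\lambda_1-\lambda_2,&\Theta_2&=\xi-\lambda_1,&\Theta_3&=\zeta+\lambda_2,\\ \Theta_4&=2LY+\lambda_1+\lambda_3-\lambda_4,&\Theta_5&=N-\lambda_3,&\Theta_6&=ZM+\lambda_4,\end{aligned} \tag{4}$$

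where

$$\xi\in\alpha\,\partial\|U\|_{2,1},\qquad \zeta\in\beta\,\partial\|V\|_{2,1},\qquad N\in\partial\delta_{\mathbb S_2}(F),\qquad M=M^\top. \tag{5}$$

The multipliers $\lambda$ cancel in two combinations:

$$2\gamma W+\zeta-X\xi=\Theta_1-X\Theta_2+\Theta_3,\qquad 2LY+\xi+N+ZM=\Theta_2+\Theta_4+\Theta_5+\Theta_6. \tag{6}$$

A KKT point in the sense of LSZ is a feasible point at which (4)–(5) can be solved with $\Theta=0$. Here $M$ is the multiplier of $Z^\top Z=I$. This is equivalent to the first part of the next definition. One direction follows from (6), and for the other we take $\lambda=(\xi,-\zeta,N,-ZM)$.

**Definition 2.** A feasible $T$ is a *KKT point* if some $\xi,\zeta,N,M$ as in (5) satisfy

$$2\gamma W+\zeta-X\xi=0, \tag{7}$$

$$2LY+\xi+N+YM=0. \tag{8}$$

It is a *weak KKT point* if the same holds with (8) required only in the rows $i$ for which $Y_i\ne0$.

The second notion is the nonsmooth form of weak stationarity in Jiang et al. (2023).

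## 4. Algorithm Description of the Inexact ALM Method

Fix $\tau\in[0,1)$, $r>1$, $\rho^1>0$ and positive tolerances $\epsilon_k\to0$. Fix also a bounded box $\Omega$ of multipliers, an initial multiplier $\bar\lambda^1$, and an arbitrary initial point $T^0$. The $k$-th augmented Lagrangian is

$$\mathcal L_k=\Phi+g_k,\qquad g_k(T)=\langle\bar\lambda^k,R(T)\rangle+\frac{\rho^k}{2}\|R(T)\|^2 .$$

**Algorithm 1** (LSZ). For $k=1,2,\dots$:

1. Minimize $\mathcal L_k$ approximately, obtaining $T^k$ with $F^k\in\mathbb S_2$, $Z^k\in\mathbb S_1$ and some $\Theta^k\in\partial\mathcal L_k(T^k)$ such that $\|\Theta^k\|_\infty\le\epsilon_k$.
2. Set $\lambda^{k+1}=\bar\lambda^k+\rho^kR(T^k)$ and $\bar\lambda^{k+1}=\Pi_\Omega\lambda^{k+1}$.
3. If $\|R_i(T^k)\|_\infty\le\tau\|R_i(T^{k-1})\|_\infty$ for $i=1,\dots,4$, set $\rho^{k+1}=\rho^k$. Otherwise set $\rho^{k+1}=r\rho^k$.

### 4.1 PAM for the Subproblem

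**Algorithm 2** (LSZ). Start from $T^{k,0}=T^{k-1}$. In sweep $j=1,2,\dots$, update the six blocks in the order $W,U,V,Y,F,Z$. Block $b$ is replaced by a minimizer, over that block, of

$$\mathcal L_k+\frac{C}{2}\|T_b-T_b^{k,j-1}\|^2 .$$

Terms that do not involve the block are ignored. The weight $C=C_b^{k,j-1}$ lies in a fixed interval $[\underline C,\overline C]\subset(0,\infty)$. Let $T^{k,j,b}$ be the point just after this update, and at the end of the sweep put

$$\Theta_b^{k,j}=\nabla_bg_k(T^{k,j})-\nabla_bg_k(T^{k,j,b})-C_b^{k,j-1}\,(T_b^{k,j}-T_b^{k,j-1}).$$

Return $T^k=T^{k,j}$ as soon as $\|\Theta^{k,j}\|_\infty\le\epsilon_k$.

### 4.2 Termination of Algorithm 2

Algorithm 1 needs only that the inner loop stops, not that the infinite inner sequence converges. The usual descent argument gives this.

**Proposition 3.** *Algorithm 2 stops after finitely many sweeps, and its output satisfies Step 1 of Algorithm 1.*

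**Proof.** The optimality conditions of the six updates give $\Theta^{k,j}\in\partial\mathcal L_k(T^{k,j})$. The value of $\mathcal L_k$ is finite after one sweep, and each later sweep lowers it by at least $\frac12\underline C\|T^{k,j}-T^{k,j-1}\|^2$. Also $\mathcal L_k\ge-\|\bar\lambda^k\|^2/(2\rho^k)$. So if the loop never stopped, $T^{k,j}-T^{k,j-1}$ would tend to $0$. Since $\nabla g_k$ is affine, $\Theta^{k,j}$ would also tend to $0$, a contradiction. ∎

## 5. Convergence Analysis of the Inexact ALM Method

The following theorem applies to any implementation of Step 1.

**Theorem 4.** *The sequence $\{T^k\}$ of Algorithm 1 is bounded, so it has limit points. Let $T^*=\lim_{k\in\mathcal K}T^k$ be one of them.*

1. *(i) If $\{\lambda_3^{k+1}\}_{k\in\mathcal K}$ is bounded, then $T^*$ is a KKT point of (3). This is the case whenever $\{\rho^k\}$ is bounded.*
2. *(ii) If $Z^*\ge0$, then $T^*$ is feasible and is a weak KKT point. In particular, if $Z^*\geq 0$ has no zero row, then $T^*$ is a KKT point.*
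3. *(iii) If $\{\mathcal L_k(T^k)\}_{k\in\mathcal K}$ is bounded above, then $Z^*\ge0$.*

The proof uses two lemmas, the second only for part (ii). We drop the index $k$ when no confusion can arise. Constants in $O(\cdot)$ do not depend on $k$.

At $T^k$, the functions $g_k$ and $\langle\lambda^{k+1},R\rangle$ have the same gradient. Hence (4)–(6) hold at $T=T^k$ with $\lambda=\lambda^{k+1}$ and $\Theta=\Theta^k\to0$. This defines sequences $\xi,\zeta,N,M$. Since $\{\bar\lambda^k\}$ is bounded, we also have $\rho R=\lambda+O(1)$.

**Lemma 5.** *The sequence $\{T^k\}$ is bounded, and*

$$\rho R_1,\ \rho R_2=O(1),\qquad \rho R_3,\ \rho R_4=N+O(1),\qquad ZM=-N+O(1). \tag{9}$$

**Proof.** The sequences $F,Z,\xi,\zeta$ are bounded by definition. The equations for $\Theta_2$ and $\Theta_3$ bound $\lambda_1$ and $\lambda_2$, hence $\rho R_1$ and $\rho R_2$. The equation for $\Theta_1$ then bounds $W$. As in LSZ, the equation for $\Theta_4$ can be written as

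$$2(L+\rho I)Y=\rho(F+Z)+O(1).$$

The eigenvalues of $L+\rho I$ are at least $\rho$, and $\rho\ge\rho^1$, so $Y$ is bounded. Then $U=Y-X^\top W-R_1$ and $V=W+R_2$ are bounded too. The equations for $\Theta_5,\Theta_4,\Theta_6$ now give, in turn, $\lambda_3=N+O(1)$, $\lambda_4=N+O(1)$ and $ZM=-N+O(1)$. ∎

The second lemma is a complementarity estimate. Estimates of this kind are obtained from a Łojasiewicz-type inequality by Andreani et al. (2010). Here a direct calculation suffices.

**Lemma 6.** *Let $Z^k\in\mathbb S_1$ converge to $Z^*\ge0$. Suppose that $\rho^kZ^k_-=2Z^kM^k+O(1)$, with $\rho^k>0$ and $M^k$ symmetric. Then $\rho^k\|Z_-^k\|^2\to0$.*

**Proof.** Let $Q$ agree with $Z$ at the zero entries of $Z^*$ and vanish elsewhere. Put $q=\|Q\|$ and $\nu=\|Z_-\|$, so that $q\to0$. Define

$$B=\tfrac12(Z^\top Q+Q^\top Z),\qquad H=Q-ZB .$$

The matrix $Z^\top H$ is skew-symmetric, so $\langle ZM,H\rangle=0$. Since $\|H\|\le2q$, the hypothesis gives

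$$\rho\,\langle Z_-,H\rangle=O(q). \tag{10}$$

The columns of $Z-Q$ have disjoint supports, so $(Z-Q)^\top(Z-Q)=I-2B+Q^\top Q$ is diagonal. Thus $B_{ml}=\frac12(Q^\top Q)_{ml}$ for $m\ne l$. The definition of $Q$ gives $B_{ll}=(Q^\top Q)_{ll}$. Therefore $(ZB)_{il}$ is a sum of $nc$ terms $Z_{im}Q_{pm}Q_{pl}$, each with coefficient $\frac12$ or $1$.

A negative term has a negative factor, whose modulus is at most $\nu$. Of the other two factors, one is an entry of $Q$ and the other has modulus at most $1$. So every term is at least $-\nu q$.

For large $k$, all negative entries of $Z$ lie at zero entries of $Z^*$, so $\langle Z_-,Q\rangle=-\nu^2$. The entries of $Z_-$ sum to at most $\sqrt{nc}\,\nu$. Hence

$$-\langle Z_-,H\rangle=\nu^2+\langle Z_-,ZB\rangle\ge\big(1-(nc)^{3/2}q\big)\nu^2 .$$

With (10), this gives $\rho\nu^2=O(q)\to0$. ∎

**Proof of Theorem 4.** Boundedness is part of Lemma 5. Passing to a subsequence of $\mathcal K$, we may assume that $\xi\to\xi^*$ and $\zeta\to\zeta^*$. These limits satisfy (5) at $T^*$, and the first identity in (6) gives (7).

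*Part (i).* Suppose that $\{\rho^k\}$ is bounded. Then $\lambda=\bar\lambda+\rho R$ is bounded. Moreover, the test in Step 3 succeeds for all large $k$, so $R\to0$. Suppose instead that $\rho\to\infty$ and that $\lambda_3$ is bounded on $\mathcal K$. Then $N=\lambda_3+\Theta_5$ is bounded, and (9) gives $R\to0$ on $\mathcal K$.

In both cases $T^*$ is feasible, and $N$ and $M=-Z^\top N+O(1)$ are bounded on $\mathcal K$. Along a subsequence on which they converge, the second identity in (6) gives (8). This proves (i).

A KKT point satisfies the conclusions of (ii) and (iii), so we may now assume that $\rho\to\infty$.

*Part (ii).* Since $R_3+R_4=Z-F$, (9) gives

$$F+2N/\rho=Z+O(1/\rho).$$

Apply the nonexpansive map $\Pi_{\mathbb S_2}$. It sends the left side to $F$ by Remark 1, and it sends $Z$ to $Z_+$ because $Z\le\mathbf E$. Hence $F=Z_++O(1/\rho)$. Substituting this back and using (9), we obtain

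$$2N=-\rho Z_-+O(1),\qquad \rho Z_-=2ZM+O(1). \tag{11}$$

Since $Z^*\ge0$, we have $\nu:=\|Z_-\|\to0$. By (9) and (11), $R\to0$. Thus $T^*$ is feasible and $Y^*=F^*=Z^*$. Also $M=O(1+\rho\nu)$ by (11), and $\rho\nu^2\to0$ by Lemma 6.

Fix $(i,j)$ with $Y^*_{ij}>0$, and let $l\ne j$. Every term of the sum $\sum_pZ_{pj}Z_{pl}=0$ is at least $-\nu$, so every term has modulus at most $n\nu$. Taking $p=i$ gives $Z_{il}=O(\nu)$. Consequently,

$$(ZM)_{ij}=Z_{ij}M_{jj}+O(\nu+\rho\nu^2)=Z_{ij}M_{jj}+o(1). \tag{12}$$

Put $G=2LY^*+\xi^*$. We claim that for each column $j$ there is a number $\mu_j$ such that

$$G_{ij}+\mu_jY^*_{ij}=0\quad\text{whenever }Y^*_{ij}>0. \tag{13}$$

This is trivial if the column has just one positive entry. Otherwise all its positive entries lie in $(0,1)$, so $N_{ij}=0$ at these positions for large $k$. Then (6) and (12) show that $M_{jj}\to-G_{ij}/Y^*_{ij}$ for each such $i$. This limit does not depend on $i$, which proves (13).

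We complete the multipliers as in Jiang et al. (2023), by taking

$$M^*=\operatorname{diag}(\mu_1,\dots,\mu_c)+t(\mathbf E-I).$$

Consider a nonzero row $i$ of $Y^*$, with its positive entry in column $j$. In this row, $G+Y^*M^*$ equals $0$ in column $j$ and $G_{il}+tY^*_{ij}$ in each column $l\ne j$. Choose $t$ so large that all these entries are nonnegative.

Let $N^*=-(G+Y^*M^*)$ in the nonzero rows of $Y^*$, and let $N^*=0$ in the other rows. Then $N^*\in\partial\delta_{\mathbb S_2}(F^*)$, and (8) holds in every nonzero row. This proves (ii).

*Part (iii).* Since $\Phi\ge0$,

$$\frac{\rho}{2}\|R\|^2\le\mathcal L_k(T^k)-\langle\bar\lambda,R\rangle .$$

The right side is bounded above on $\mathcal K$. Hence $R\to0$ on $\mathcal K$, and $Z^*=F^*\ge0$. ∎

The subgradients that LSZ take to be bounded consist of $2\gamma W$, $\xi$, $\zeta$, $2LY$ and $N=\lambda_3+o(1)$. Their boundedness is therefore exactly the hypothesis of part (i). The passage to the limit in that part is standard; compare Kanzow and Krüger (2026, Theorem 3.4).

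The hypothesis of part (iii) can be enforced by restarting from a feasible point, a device used by Lu and Zhang (2012). An explicit feasible point $T^{\mathrm f}$ has $W=V=0$ and $U=Y=F=Z$ equal to the first $c$ columns of $I_n$.

**Corollary 7.** *Suppose that one of the following holds:*

- *the gaps $\mathcal L_k(T^k)-\inf\mathcal L_k$ are bounded;*
- *Step 1 uses Algorithm 2, started from $T^{\mathrm f}$ instead of $T^{k-1}$ whenever $\mathcal L_k(T^{k-1})>\Phi(T^{\mathrm f})$.*

*Then every limit point of Algorithm 1 is a weak KKT point, and it is a KKT point if $Y^*$ has no zero row.*

**Proof.** We have $\mathcal L_k(T^{\mathrm f})=\Phi(T^{\mathrm f})$ for all $k$, and Algorithm 2 never increases $\mathcal L_k$. So $\mathcal L_k(T^k)$ is bounded above in either case. Apply parts (iii) and (ii) of Theorem 4. ∎

## 6. Counterexample Study

### 6.1 An Instance without KKT Points

**Proposition 8.** *Let $n=d=3$, $c=2$ and*

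$$X=\operatorname{diag}(6,5,4),\qquad \alpha=10,\qquad\beta=5,\qquad\gamma=50.$$

*Build $L$ from the 2-nearest-neighbor graph with $\sigma=10$. Then problem (3) has no KKT point. In particular, the Claim is false.*

**Proof.** The graph is a triangle, with $S_{12}=e^{-61/200}$, $S_{13}=e^{-52/200}$ and $S_{23}=e^{-41/200}$. We have $L_{ii}=1$ and, for $\{i,j,p\}=\{1,2,3\}$,

$$w_{ij}:=-2L_{ij}=\frac{2}{\sqrt{(1+S_{ip}/S_{ij})(1+S_{jp}/S_{ij})}}.$$

All the ratios lie in $[e^{-0.1},e^{0.1}]$, so $0.9<w_{ij}<1.1$. Since $S_{12}$ is the smallest weight and $S_{23}$ the largest, $w_{12}<1<w_{23}$.

Put $(a_1,a_2,a_3)=(6,5,4)$ and $b_i=5/a_i$, so that $(b_1,b_2,b_3)=(\frac56,1,\frac54)$. For all $i<j$,

$$b_i\le w_{ij}\le b_j,\qquad 4(b_j^2-b_i^2)\ge\tfrac{11}{9}>w_{ij}. \tag{14}$$

Suppose that $T$ is a KKT point. Feasibility and (7) give $V=W$ and

$$Y_i=U_i+a_iW_i,\qquad a_i\xi_i=100W_i+\zeta_i .$$

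We first show that $U=0$. If $U_i\ne0$, then $\|a_i\xi_i\|=10a_i\ge40$. As $\|\zeta_i\|\le5$, this forces $W_i\ne0$. Then $U_i,\xi_i,\zeta_i,W_i$ are positive multiples of one another, so $a_i\|W_i\|\le\|Y_i\|\le1$. This yields $\|a_i\xi_i\|\le25+5<40$, a contradiction.

Hence $W_i=Y_i/a_i$ for all $i$, and

$$\xi_i=4b_i^2Y_i+b_i\frac{Y_i}{\|Y_i\|}\quad\text{if }Y_i\ne0,\qquad\quad\|\xi_i\|\le b_i\quad\text{if }Y_i=0. \tag{15}$$

*Case 1: $Y$ has a zero row $p$.* The other rows are then $Y_i=(1,0)$ and $Y_j=(0,1)$. Row $p$ of (8) reads $\xi_p=(w_{pi},w_{pj})-N_p$, and $N_p\le0$. Thus

$$\|\xi_p\|>0.9\sqrt2>\tfrac54\ge b_p,$$

contrary to (15).

*Case 2: $Y$ has no zero row.* Some column $l$ then has exactly two positive entries, $x=Y_{il}$ and $y=Y_{jl}$, with $i<j$ and $x^2+y^2=1$. Both lie in $(0,1)$, so $N$ vanishes at these positions. Write $w=w_{ij}$. By (15), the corresponding entries of (8) are

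$$(2+M_{ll}+4b_i^2)\,x+b_i-wy=0,\qquad (2+M_{ll}+4b_j^2)\,y+b_j-wx=0 .$$

Eliminating $M_{ll}$ gives

$$4(b_j^2-b_i^2)\,xy+x(b_j-wx)+y(wy-b_i)=0 .$$

By (14), the first term exceeds $wxy$ and the second is nonnegative. The third is at least $wy(y-1)\ge-wxy$, because $x+y\ge1$. The sum is therefore positive, a contradiction. ∎

On this instance, the restarted method of Corollary 7 has only feasible limit points, and none is a KKT point. So the zero-row exception cannot be removed from Theorem 4(ii). By Theorem 4(i), we also have $\|\lambda_3^{k+1}\|\to\infty$ in every run of Algorithm 1 on this instance.

### 6.2 A Run with Only Infeasible Limit Points

The hypothesis $Z^*\ge0$ cannot be removed either.

**Proposition 9.** *Let $n=2$, $c=d=1$, $X=(1,-1)$ and $e=(1,1)^\top/\sqrt2$. Let $\Omega$ have entrywise bounds $\pm1$, and let $\bar\lambda^1=0$ and $\rho^1\ge17$. Run Algorithms 1 and 2 from $W=V=0$, $U=F=0$, $Y=Z=-e$. Then $F^k=0$ and $Z^k=-e$ for all $k$, so no limit point is feasible.*

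**Proof.** Here $Xe=0$ and $Le=0$. We show that every update preserves the conditions

$$W=V=\bar\lambda_2=0,\quad F=0,\quad Z=-e,\quad U=ue,\quad Y=ye,\quad \bar\lambda_i=\ell_ie\ \ (i=1,3,4),$$

with $u\le0$ and $y\le-\frac14$. The bounds on $\Omega$ give $|\ell_i|\le\sqrt2\le\rho/12$. Below, $C$ is the proximal weight of the current update.

- The $W$- and $V$-subproblems are strictly convex and even, so both return $0$.
- The new $U$ is obtained by soft-thresholding $(\rho y+\ell_1+Cu)e/(\rho+C)$. It is a nonpositive multiple of $e$.
- The new $Y$ is $y'e$, where
$$y'=\frac{\ell_4-\ell_3-\ell_1+\rho u-\rho+Cy}{3\rho+C}\le\frac{\rho/4-\rho-C/4}{3\rho+C}=-\frac14 .$$
- The new $F$ is the projection onto $\mathbb S_2$ of $(\rho y'+\ell_3)e/(\rho+C)$. This is a negative multiple of $e$, so $F=0$.
- The new $Z$ is the normalization of $(\rho y'-\ell_4-C)e$, which is $-e$.

Finally, $R_2=0$ and $R_1,R_3,R_4$ are multiples of $e$. Step 2 of Algorithm 1 therefore preserves the form of the multipliers, and Step 3 does not decrease $\rho$. ∎

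## 7. Conclusion

The unconditional KKT convergence stated by LSZ is false, since their model need not have a KKT point. Their iterates are always bounded, and their conclusion follows in a few lines when the multiplier of $Y=F$ is bounded. Without such a bound, every feasible limit point is a weak KKT point, and it is a KKT point whenever each sample is assigned to a cluster. Restarting from a fixed feasible point guarantees that all limit points are feasible.
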